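# Convergence and Collapse of Multi-convex ADMM on Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

To apply the multi-convex Alternating Direction Method of Multipliers (ADMM) under sign constraints, Wang and Zhao replace each constraint $\pm\beta_i\beta_j\ge0$ by a quadratic penalty, and their experiments let its weight $\lambda$ grow. We ask whether this procedure reaches a Nash point of the constrained problem, and show that the answer is a graph coloring condition. Let $\chi$ be the largest vector chromatic number of a graph of simultaneously violated constraints. If $\chi<3$, every limit of local minimizers of the penalized problems is a Nash point. If $\chi=3$, this holds for almost all data. If $\chi>3$ and the network is connected, then for suitable link strengths and an open set of data, local minimizers collapse to the origin, which is not a Nash point. The constant 3 is also sharp for unit strengths, and it becomes $2+1/(p-1)$ for a penalty with exponent $p>1$. For ridge regression, we prove that the whole ADMM sequence converges under the growing weight, and that the same threshold separates almost sure convergence to a Nash point from collapse.

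## 1 Introduction

Prior knowledge in machine learning often concerns the signs of weights rather than their sizes. Synonyms should move a prediction in the same direction, and antonyms in opposite directions. Given two sets of links $E_s$ and $E_d$, this leads to the problem

$$\min_\beta\ \varphi(\beta)\quad s.t.\quad \beta_i\beta_j\ge0\ \ (ij\in E_s),\qquad \beta_i\beta_j\le0\ \ (ij\in E_d),$$

where $\varphi$ is a convex regularized loss. Both applications of the multi-convex ADMM of Wang and Zhao [1] have this form. They charge $\lambda(\beta_i\beta_j)^2$ for each violated link, which makes the objective convex in each variable. Their theory treats a fixed $\lambda$, whereas most of their best experimental results use $\lambda_{k+1}=\lambda_k+10$.

However, a guarantee for each fixed $\lambda$ need not survive the limit. Take one link in $E_d$ and $\varphi(\beta)=\frac12\|\beta-\mathbf 1\|^2$. The points $(t,t)$ with $t+2\lambda t^3=1$ are Nash points of the penalized problems. They tend to the origin, where either coordinate can be improved. These points are saddles, so one may hope that local minimizers, and typical runs of ADMM, behave better. We determine exactly on which networks they do. Our contributions are:

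- We give a necessary and sufficient condition on a network for all limits of penalized local minimizers to be Nash points. No constraint qualification or strong convexity is assumed, and $\ell_1$ regularization is allowed.
- We show that this condition has a sharp threshold in the vector chromatic number, for every penalty exponent $p>1$.
- We analyze ADMM with growing $\lambda$ on ridge regression. It always converges. Up to the threshold, its limit is a Nash point for almost all data and initial points. Above the threshold, it can drive every weight to zero on an open set of problems.

Section 2 reviews related work. Section 3 presents the algorithm and the theorems. Section 4 applies them to the two models of [1], and Section 5 concludes. The proofs are in the Appendix.

## 2 Related Work

**Multi-convex problems and sign constraints:** Xu and Yin studied the convergence of block coordinate descent to Nash points [2], and Wang et al. analyzed nonconvex ADMM with coupled objectives [3]. The models and the algorithm considered here come from [1]. Torres et al. treated sign-regularized multi-task learning with a hinge penalty [4]. All of these analyses keep the objective fixed.

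**Penalty methods for disjunctive constraints:** The closest results concern complementarity constraints. Scholtes [5], Hu and Ralph [6], and Andreani et al. [7] showed that limits of second-order points of regularized, penalized and augmented Lagrangian subproblems, respectively, are M-stationary. We borrow their idea of excluding bad limits by negative curvature. They assume a linear independence condition, MPCC-LICQ. Its analogue for our problem requires the links with two zero endpoints to be pairwise disjoint, so it excludes the network effects studied here. Kanzow et al. need a weaker qualification for switching constraints, but use a different relaxation [8]. Birgin and Martínez recently gave a counterexample, built from strict local minimizers, for an augmented Lagrangian method with unbounded penalty parameters [9]. We know of no earlier characterization of the constraint graphs on which a penalty succeeds.

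**Avoidance of saddle points:** Stable manifold arguments show that coordinate methods [10] and variants of ADMM [11, 12] avoid strict saddles of a fixed objective. We use the same principle. In our setting the objective changes at every iteration and its curvature diverges, so a rescaling is needed first.

**Vector coloring:** The vector chromatic number was introduced by Karger et al. [13]. Galtman [14] and Bilu [15] characterized it by weighted versions of Hoffman's eigenvalue bound; see also [16]. Lemma 3 in the Appendix is a degree-normalized form of this known duality.

## 3 ADMM on the Sign-constrained Problems

### 3.1 Preliminaries

A *network* has nodes $1,\dots,n$, sets of unordered pairs $E_s,E_d$ that are not both empty, and a *strength* $c_{ij}>0$ on each link. The sets may overlap, in which case the constraint is $\beta_i\beta_j=0$. Nodes $i$ and $j$ *conflict* at $\beta$ if $ij\in E_s$ and $\beta_i\beta_j<0$, or if $ij\in E_d$ and $\beta_i\beta_j>0$. The conflicting pairs form the *conflict graph* $G(\beta)$. The feasible set $\mathcal C$ consists of the points without conflicts, and it contains every coordinate axis.

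Fix $p>1$. Let $w_{ij}(\beta)=c_{ij}|\beta_i\beta_j|^p$ if $i$ and $j$ conflict, and $w_{ij}(\beta)=0$ otherwise. Define

$$P=\sum_{i<j}w_{ij},\qquad W=(w_{ij}),\qquad d_i=\sum_jw_{ij},\qquad D=\operatorname{diag}(d_i),\qquad M=(p-1)D+pW.$$

The penalty $P$ is $C^1$, multi-convex and homogeneous of degree $2p$. The penalty of [1] is the case $p=2$, $c_{ij}=1$.

We write $\circ$ for the entrywise product and $\mathbb R^T$ for the vectors that vanish outside $T$. The restriction of $P$ to an open orthant of $\mathbb R^T$ is smooth. We have $\partial_iP(\beta)=0$ when $\beta_i=0$, and direct differentiation gives

$$\beta_i\,\partial_iP(\beta)=p\,d_i(\beta),\qquad \frac{d^2}{dt^2}P(\beta+t\,\beta\circ\xi)\Big|_{t=0}=p\,\xi^\top M(\beta)\xi.\tag{1}$$

**Definition 1 (Nash Point [1, 2]).** A point $\beta^*\in\mathcal C$ is a Nash point of $\varphi$ on $\mathcal C$ if $\varphi(\beta^*)\le\varphi(\beta)$ for every $\beta\in\mathcal C$ that differs from $\beta^*$ in one coordinate.

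**Definition 2 (Stable Conflict).** A vector $a\ne0$ with support $T$ is a *stable conflict* if $d_i(a)>0$ for all $i\in T$ and $M(a)_{TT}\succeq0$. It is *strictly stable* if moreover $M(a)_{TT}\succ0$.

By (1), the two matrix conditions are equivalent to $\nabla_T^2P(a)\succeq0$ and $\nabla^2_TP(a)\succ0$. They do not involve the loss.

**Definition 3 (Vector Chromatic Number [13]).** For a graph $G$, $\chi_v(G)$ is the least $\kappa\ge2$ for which there are unit vectors $v_i$ with $v_i^\top v_j\le-1/(\kappa-1)$ on every edge. For a network we set $\chi=\max_\beta\chi_v(G(\beta))$.

For a graph with an edge, $\chi_v$ lies between the clique number and the chromatic number.

### 3.2 The ADMM Algorithm

We compare the following two problems.

**Problem 1.** Minimize $\varphi(\beta)$ over $\beta\in\mathcal C$.

**Problem 2.** Minimize $F_\lambda(\beta)=\varphi(\beta)+\lambda P(\beta)$ over $\beta\in\mathbb R^n$.

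**Assumption 1 (Convex Loss).** $\varphi(\beta)=\ell(\beta)+\sum_i\gamma_i|\beta_i|$, where $\gamma_i\ge0$ and $\ell:\mathbb R^n\to\mathbb R$ is convex with a locally Lipschitz gradient.

This assumption holds throughout. We call the penalty *faithful* for $\varphi$ if every limit of local minimizers of $F_{\lambda_k}$, for any $\lambda_k\to\infty$, is a Nash point of Problem 1.

For the results on ADMM we take $p=2$ and ridge regression:

$$\varphi(\beta)=\tfrac12\beta^\top Q\beta-b^\top\beta+\tfrac H2\|\beta\|^2,\qquad Q\succeq0,\quad H>0.$$

Following [1], the regularizer acts on a copy $z$ of $\beta$. The augmented Lagrangian is

$$L_{\rho,\lambda}(\beta,z,y)=\tfrac12\beta^\top Q\beta-b^\top\beta+\lambda P(\beta)+\tfrac H2\|z\|^2+y^\top(\beta-z)+\tfrac\rho2\|\beta-z\|^2.$$

**Algorithm 1** (ADMM of [1] with a growing weight).

*Input:* $\rho>H$, $\lambda_0>0$, $\delta>0$, and $\beta^0,z^0$. Set $y^0=Hz^0$. For $k=0,1,\dots$:

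1. For $i=1,\dots,n$ in turn, let $\beta_i^{k+1}$ minimize $L_{\rho,\lambda_k}(\cdot,z^k,y^k)$ in coordinate $i$, with the other coordinates at their latest values.
2. Let $z^{k+1}$ minimize $L_{\rho,\lambda_k}(\beta^{k+1},\cdot,y^k)$.
3. Set $y^{k+1}=y^k+\rho(\beta^{k+1}-z^{k+1})$.
4. Set $\lambda_{k+1}=\lambda_k+\delta$.

Lines 2 and 3 always give $y^{k+1}=Hz^{k+1}$, which explains the choice of $y^0$. The schedule of [1] is $\lambda_0=1$, $\delta=10$.

### 3.3 Convergence Analysis

The first lemma shows that the Nash points of Problem 1 are its local minimizers.

**Lemma 1 (Nash Points).** For $\beta^*\in\mathcal C$, the following are equivalent.

a) $\beta^*$ is a Nash point.

b) $\beta^*$ is a local minimizer of Problem 1.

c) There is $g\in\partial\varphi(\beta^*)$ such that, whenever $g_i\neq0$, we have $\beta_i^*=0$ and giving coordinate $i$ the sign of $-g_i$ creates a conflict.

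The second lemma describes the only way in which faithfulness can fail. A group of weights vanishes at a common rate, and the rescaled weights form a stable conflict.

**Lemma 2 (Collapse Profile).** Let $\beta^k$ be a local minimizer of $F_{\lambda_k}$, with $\lambda_k\to\infty$ and $\beta^k\to\beta^*$. Let $S$ be the support of $\beta^*$. Then $\beta^*\in\mathcal C$, and $\beta^*$ minimizes $\varphi$ on $\mathbb R^S$. If $\beta^*$ is not a Nash point, there is a stable conflict $a$, with support $T$ disjoint from $S$, such that $\lambda_k^{1/(2p-1)}\beta^k_T\to a_T$ along a subsequence and

$$\nabla_T\ell(\beta^*)+\gamma_T\circ\operatorname{sign}(a_T)+\nabla_TP(a)=0.\tag{2}$$

Both lemmas are proved in Appendix B. They lead to an exact criterion for a given network with given strengths. Write $\varphi_b(\beta)=\varphi(\beta)-b^\top\beta$.

**Theorem 1 (Exact Criterion).**

a) The penalty is faithful for every $\varphi$ if and only if there is no stable conflict.

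b) If there is no strictly stable conflict, then for every $\varphi$ and almost every $b$, the penalty is faithful for $\varphi_b$.

c) Suppose that the network is connected and has a strictly stable conflict. Then for every $\varphi$ there is a nonempty open set of $b$ for which some local minimizers of $\varphi_b+\lambda P$ tend to $0$ as $\lambda\to\infty$, although $\varphi_b$ can be decreased from $0$ along every coordinate axis.

The next theorem says which networks have stable conflicts. For a graph $\Gamma$, a network has *type* $\Gamma$ if its nodes can be labeled by vertices of $\Gamma$ so that every link joins adjacent labels.

**Theorem 2 (Coloring Threshold).** Let $r_p=2+1/(p-1)$, so that $r_2=3$.

a) If $\chi<r_p$, no choice of strengths admits a stable conflict. If $\chi\ge r_p$, some subnetwork admits one for suitable strengths.

b) Some choice of strengths admits a strictly stable conflict if and only if $\chi>r_p$.

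c) Some connected network of type $\Gamma$ with unit strengths has a strictly stable conflict if and only if $\chi_v(\Gamma)>r_p$.

The last two theorems show that Algorithm 1 obeys the same criterion.

**Theorem 3 (Convergence to a Nash Point).**

a) For all data and all initial points, $\beta^k$ and $z^k$ converge to a common limit $\beta^*\in\mathcal C$.

b) Suppose that there is no strictly stable conflict, as is the case when $\chi\le3$. Suppose also that $Q_{12}Q_{23}\cdots Q_{n-1,n}Q_{n1}\ne0$. Then for almost every $b$ and almost every $(\beta^0,z^0)$, the limit $\beta^*$ is a Nash point of Problem 1.

**Theorem 4 (Collapse).** Suppose that the network is connected and has a strictly stable conflict. Fix any $\rho>H>0$ and $\lambda_0,\delta>0$. There is a nonempty open set of $(Q,b,\beta^0,z^0)$, containing points with $\beta^0=z^0=0$, on which $Q\succ0$, every $b_i$ is nonzero, and

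$$|\beta^k_i|=\Theta(k^{-1/3})\qquad(i=1,\dots,n).$$

In particular, Algorithm 1 converges to $0$, which is not a Nash point of Problem 1.

The theorems are proved in Appendix C. They relate to previous work as follows.

**1. Growing weights in the multi-convex ADMM.** The analysis in [1] assumes bounded iterates and describes limit points for a fixed $\lambda$. For ridge regression, Theorem 3 proves convergence of the whole sequence under the growing schedule, and its conclusion concerns the constrained problem. In Theorem 4 the residual still tends to zero and the loss still converges, so these two diagnostics do not certify a Nash point.

**2. Second-order penalty theory without linear independence.** The hypothesis of [5–7] corresponds here to degenerate links that form a matching. For sign constraints and convex losses, Theorems 1 and 2 replace it by a necessary and sufficient condition.

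## 4 Applications

### 4.1 Weakly-constrained Multi-task Learning

In this model of [1], a node is a pair consisting of a task and a feature. Links in $E_s$ join the same feature in neighboring tasks, and $E_d$ is empty. Every conflict joins a positive weight to a negative one. Hence all conflict graphs are bipartite and $\chi=2$.

By Theorems 1 and 2, the penalty is faithful for every $p>1$ and every loss satisfying Assumption 1. This remains true if the chain of tasks is replaced by any task graph.

### 4.2 Learning with Signed-Network Constraints

In this model the nodes are words, $E_s$ joins synonyms and $E_d$ joins antonyms. We take $p=2$ and unit strengths unless stated otherwise.

**The number of languages.** Suppose that links only join words of different languages. With $L$ languages the network has type $K_L$, and $\chi_v(K_L)=L$.

- With two languages, the penalty is always faithful.
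- With three languages, it is faithful for almost all data. Exceptions exist, because a triangle of antonyms has $M(\mathbf 1)=2\,\mathbf 1\mathbf 1^\top\succeq0$.
- With four languages, collapse can occur on an open set of data, because four pairwise antonyms have $M(\mathbf 1)=I+2\,\mathbf 1\mathbf 1^\top\succ0$.

For the last network, take $\varphi=\frac12\|\beta-\mathbf 1\|^2$. The Nash points are the four standard basis vectors. The points $t\mathbf 1$ with $t+6\lambda t^3=1$ form a path of strict local minimizers of $F_\lambda$, which starts at the unconstrained solution and ends at $0$.

**Locally tree-like networks.** A $d$-regular network of antonyms with adjacency matrix $A$ has $M(\mathbf 1)=dI+2A$. There are connected 18-regular graphs of arbitrarily large girth whose eigenvalues are all at least $-2\sqrt{17}>-9$ [17]. Collapse is therefore possible even when the network has no short cycles.

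**Two ways to guarantee faithfulness.** First, suppose that the words have unit embeddings $u_i$ with synonyms less than $60^\circ$ apart and antonyms more than $120^\circ$ apart. The vectors $\operatorname{sign}(\beta_i)u_i$ then show that $\chi<3$, so the quadratic penalty is faithful.

Second, if $\chi\le L$ with $L>2$, every exponent $1<p<1+1/(L-2)$ gives a faithful penalty. This penalty is still differentiable and multi-convex.

## 5 Conclusions

We have characterized the networks on which the multi-convex sign penalty leads to Nash points of the constrained problem. For the quadratic penalty, the boundary is vector chromatic number 3. The multi-task model of [1] always lies below it, while the signed-network model can lie on either side. The results on local minimizers hold for all losses in Assumption 1. The results on ADMM are proved for ridge regression with scalar blocks, and we leave other losses and larger blocks open.

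# Appendix

## A Preliminary Lemmas

Lemma 3 is the duality mentioned in Section 2. Lemma 5 is a form of the Ostrowski–Reich theorem, and Lemma 6 is the standard cone argument from stable manifold theory. We include their proofs for completeness.

**Lemma 3.** Let $G$ be a graph with an edge. There is a nonzero symmetric matrix $W$ with nonnegative entries, supported on the edges, whose degree matrix $D$ satisfies $D+(\chi_v(G)-1)W\succeq0$.

*Proof.* Minimize $\tau$ subject to $X\succeq0$, $X_{ii}=1$, and $X_{ij}\le\tau$ on edges. The minimum is $\tau=-1/(\chi_v(G)-1)$, and Slater's condition holds. At an optimum, the multipliers give a nonzero $W$ with nonnegative entries on the edges and a diagonal $Y$ such that

$$W+Y\succeq0,\qquad (W+Y)X=0,\qquad w_{ij}(X_{ij}-\tau)=0.$$

The diagonal of the second relation reads $Y_{ii}+\tau d_i=0$. Hence $W-\tau D\succeq0$. ∎

**Lemma 4.** A connected network with a strictly stable conflict has one with full support.

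*Proof.* Let $a$ be strictly stable with support $T$, and let $v\notin T$ be linked to $T$. Set $a_v=\pm\eta$, with a sign that creates a conflict. On $T\cup\{v\}$ the matrix $M$ becomes

$$\begin{pmatrix}M(a)_{TT}+O(\eta^p)&O(\eta^p)\\O(\eta^p)&\kappa\eta^p\end{pmatrix},\qquad\kappa>0.$$

Its Schur complement $\kappa\eta^p-O(\eta^{2p})$ is positive for small $\eta>0$. Repeat until the support is full. ∎

**Lemma 5.** Let $A$ be symmetric and nonsingular with a positive diagonal. Let $J$ be the matrix of one sweep of exact coordinate minimization of $\xi^\top A\xi$. The spectral radius of $J$ is less than 1 if $A\succ0$, and greater than 1 otherwise.

*Proof.* Summing the decreases over the sweep gives, also for complex $\xi$,

$$\xi^*A\xi-(J\xi)^*A(J\xi)=\sum_iA_{ii}|\xi_i-(J\xi)_i|^2.$$

An eigenvector whose eigenvalue has modulus 1 would satisfy $J\xi=\xi$, and hence $A\xi=0$. So there is no such eigenvalue. If $A\succ0$, the identity also excludes larger moduli. Otherwise some $\xi$ has $\xi^\top A\xi<0$. The form does not increase along $J^k\xi$, so $J^k\xi\not\to0$. ∎

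**Lemma 6.** Let the maps $\Psi_k$ be $C^1$ on a common neighborhood of $u^*$, with $D\Psi_k(u)\to J$ as $k\to\infty$ and $u\to u^*$. Suppose that $J$ has spectral radius greater than 1. Then there is a closed ball $\mathcal B$ around $u^*$ with the following property. For every large $K$, the points $u^K$ whose orbit $u^{k+1}=\Psi_k(u^k)$ stays in $\mathcal B$ for all $k\ge K$ form a null set.

*Proof.* Split the space into $J$-invariant subspaces $V_+\oplus V_-$, corresponding to the eigenvalues of modulus $>1$ and $\le1$. Choose $\eta>0$ and norms such that $|Jv|\ge(1+4\eta)|v|$ on $V_+$ and $|Jv|\le(1+\eta)|v|$ on $V_-$. Use the maximum norm on the sum. Choose $\mathcal B$ so that $\|D\Psi_k-J\|\le\eta$ on $\mathcal B$ for large $k$.

Suppose that two orbits in $\mathcal B$ have a difference $v$ with $|v_+|\ge|v_-|$. The next difference $v'$ satisfies $|v'_+|\ge(1+3\eta)|v_+|$ and $|v'_-|\le(1+2\eta)|v_+|$. The differences therefore grow without bound unless $v=0$. So the set in question meets each translate of $V_+$ in at most one point. It is closed, and hence null by Fubini's theorem. ∎

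## B Proofs of Lemmas 1–2

**Proof of Lemma 1.** With the other coordinates fixed at $\beta^*$, the feasible values of coordinate $i$ form a set $I_i$. This set is $\mathbb R$, a closed half-line with endpoint $0$, or $\{0\}$. Convexity on $I_i$ shows that b) implies a).

Assume a). For each $i$ there is $g_i\in\partial_i\ell(\beta^*)+\gamma_i\,\partial|\cdot|(\beta_i^*)$ with $g_i(t-\beta_i^*)\ge0$ for all $t\in I_i$. The nonsmooth term is separable, so $g\in\partial\varphi(\beta^*)$. If $g_i\ne0$, then $\beta_i^*$ is an endpoint of $I_i$ and hence zero, and $I_i$ contains no value with the sign of $-g_i$. This is c).

Assume c), and let $\beta\in\mathcal C$ be close to $\beta^*$. It has the same signs as $\beta^*$ on the support of $\beta^*$. Feasibility then forces $g_i\beta_i\ge0$ whenever $g_i\ne0$. Thus $\varphi(\beta)\ge\varphi(\beta^*)+g^\top(\beta-\beta^*)\ge\varphi(\beta^*)$, which is b). ∎

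**Proof of Lemma 2.** First-order optimality gives $g^k:=-\lambda_k\nabla P(\beta^k)\in\partial\varphi(\beta^k)$, so $g^k$ is bounded. Pass to a subsequence on which $g^k\to g\in\partial\varphi(\beta^*)$ and the sign vector of $\beta^k$ is constant. Write $i\sim j$ for adjacency in the common conflict graph. By (1),

$$e_i^k:=p\lambda_kd_i(\beta^k)=-g_i^k\beta_i^k\ge0,\qquad |g_i^k|=p\lambda_k|\beta_i^k|^{p-1}\sum_{j\sim i}c_{ij}|\beta^k_j|^p.\tag{3}$$

*Step 1: the support and its neighbors.* Since $g^k$ is bounded, (3) shows that no two nodes of $S$ are adjacent. Hence $\beta^*\in\mathcal C$.

Let $B$ be the set of nodes adjacent to $S$, and let $\eta_k=\lambda_k^{-1/(p-1)}$. For $j\in B$, (3) gives $\beta_j^k=O(\eta_k)$ and $e_j^k=O(\eta_k)$. For $i\in S$ we have $e_i^k\le\sum_{j\in B}e_j^k$, so $g_i^k=O(\eta_k)$. Thus $g_S=0$, and $\beta^*$ minimizes $\varphi$ on $\mathbb R^S$.

Let $U=\{i\notin S\cup B:g_i\ne0\}$. A node $j\in B$ with $g_j\neq0$ has $\beta_j^k$ of the sign of $-g_j$. So if $U$ is empty, Lemma 1c) holds and $\beta^*$ is a Nash point. Assume from now on that $U\ne\emptyset$, and put $m_k=\max_{i\in U}|\beta_i^k|$. Then $m_k>0$ and $m_k\to0$.

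*Step 2: nodes outside $U$ are negligible.* For $i\in U$, the sum in (3) tends to zero while $g_i^k$ does not. Hence $\lambda_km_k^{p-1}\to\infty$, that is, $\eta_k=o(m_k)$.

Convexity gives

$$\sum_i(g_i^k-g_i)(\beta_i^k-\beta_i^*)\ge0.$$

The terms with $i\in S\cup B$ are $O(\eta_k)$, and those with $i\in U$ are $o(m_k)$. Each remaining term equals $-e_i^k\le0$. Together with Step 1, this shows that $e_i^k=o(m_k)$ for every $i\notin U$.

*Step 3: rescaling.* Pass to a further subsequence on which $|\beta_i^k|/m_k\to s_i$ for $i\in U$. The set $T=\{i\in U:s_i>0\}$ is nonempty. We have $e_i^k=o(m_k)$ for all $i\notin T$, so $\lambda_kw_{ij}(\beta^k)=o(m_k)$ unless both $i$ and $j$ lie in $T$. For $i\in T$ it follows that

$$0<|g_i|s_i=\lim_k\frac{e_i^k}{m_k}=\lim_k\ p\lambda_km_k^{2p-1}\sum_{j\in T,\ j\sim i}c_{ij}\left|\frac{\beta_i^k\beta_j^k}{m_k^2}\right|^p.$$

Therefore $i$ has a neighbor in $T$, and $\lambda_km_k^{2p-1}$ has a finite positive limit.

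Put $\varepsilon_k=\lambda_k^{-1/(2p-1)}$, which is comparable to $m_k$. Define $a_T=\lim\beta_T^k/\varepsilon_k$, and let $a$ vanish outside $T$. For all pairs $i,j$ we obtain

$$\lambda_kw_{ij}(\beta^k)/\varepsilon_k\to w_{ij}(a).\tag{4}$$

For $i\in T$, (3) and (4) give $-g_ia_i=p\,d_i(a)=a_i\partial_iP(a)$. Also $g_i=\partial_i\ell(\beta^*)+\gamma_i\operatorname{sign}(a_i)$, because $\beta_i^k$ has the sign of $a_i$. This proves (2).

*Step 4: stability.* Let $\xi\in\mathbb R^T$ and $v=\beta^k\circ\xi$. The $\ell_1$ term is affine along $\beta^k+tv$ for small $|t|$. If $C$ is a Lipschitz constant of $\nabla\ell$ near $\beta^*$, then

$$\varphi(\beta^k+tv)+\varphi(\beta^k-tv)-2\varphi(\beta^k)\le Ct^2m_k^2\|\xi\|^2.$$

The same second difference of $F_{\lambda_k}$ is nonnegative for small $|t|$. Letting $t\to0$ and using (1) yields

$$p\lambda_k\,\xi^\top M(\beta^k)\xi\ge-Cm_k^2\|\xi\|^2.$$

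Divide by $\varepsilon_k$ and apply (4). The result is $\xi^\top M(a)\xi\ge0$. ∎

## C Proofs of Theorems 1–4

### Proof of Theorem 1

a) If there is no stable conflict, Lemma 2 gives faithfulness. Conversely, let $a$ be a stable conflict with support $T$, and take

$$\varphi(\beta)=\tfrac12\sum_{i\in T}d_i(a)(\beta_i/a_i-1)^2+\tfrac12\sum_{i\notin T}\beta_i^2.$$

Let $t\in(0,1)$ solve $t+p\lambda t^{2p-1}=1$. By (1), $ta$ is a critical point of $F_\lambda$ on $\mathbb R^T$. The Hessian there is positive definite, since $\nabla^2_TP(ta)\succeq0$. Setting the coordinates outside $T$ to zero never increases $F_\lambda$, so $ta$ is a local minimizer on $\mathbb R^n$.

As $\lambda\to\infty$, we have $ta\to0$. The origin is not a Nash point, because $\nabla\varphi(0)\ne0$ and the axes are feasible.

b) Suppose that faithfulness fails for $\varphi_b$. By Lemma 2, there are disjoint sets $S,T$, a minimizer $\beta^*$ of $\varphi_b$ on $\mathbb R^S$, and a point $a$ in an open orthant of $\mathbb R^T$, such that

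$$b_T=\nabla_T\ell(\beta^*)+\gamma_T\circ\operatorname{sign}(a_T)+\nabla_TP(a),\qquad\det\nabla_T^2P(a)=0.\tag{5}$$

Fix $S$, $T$ and the orthant, for which there are finitely many choices. The vectors $b$ that admit such $\beta^*$ and $a$ form the projection of a $\sigma$-compact set, and hence a measurable set.

The minimizers of $\varphi_b$ on $\mathbb R^S$ depend only on $b_S$, and $\nabla\ell$ is the same at all of them. Indeed, $\ell$ is affine on the segment between two minimizers $x$ and $x'$. So $x'$ minimizes $\beta\mapsto\ell(\beta)-\nabla\ell(x)^\top\beta$ on $\mathbb R^n$, which gives $\nabla\ell(x')=\nabla\ell(x)$.

For fixed $b_S$, (5) therefore places $b_T$ in a translate of the set of critical values of $\nabla_TP$. This set is null by Sard's theorem, and Fubini's theorem completes the proof.

c) By Lemma 4, the strictly stable conflicts with full support form a nonempty open set. The map $\nabla P$ is a local diffeomorphism on it. As $a$ ranges over this set, the vectors

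$$b=\nabla\ell(0)+\gamma\circ\operatorname{sign}(a)+\nabla P(a)$$

therefore fill an open set. With $\varepsilon=\lambda^{-1/(2p-1)}$, we have

$$\frac{\varphi_b(\varepsilon\alpha)+\lambda P(\varepsilon\alpha)-\varphi_b(0)}{\varepsilon}\to P(\alpha)-\nabla P(a)^\top\alpha$$

uniformly on a small closed ball around $a$. The limit has its unique minimum on this ball at $a$. For large $\lambda$, the left side thus has an interior minimizer $\alpha_\lambda$. The points $\varepsilon\alpha_\lambda$ are local minimizers of $\varphi_b+\lambda P$, and they tend to $0$.

Finally, the derivative of $\varphi_b$ at $0$ along axis $i$, in the direction of the sign of $a_i$, is $-p\,d_i(a)/|a_i|<0$. ∎

### Proof of Theorem 2

a) and b) Let $a$ be a stable conflict with support $T$. Let $X$ be the Gram matrix on $T$ of an optimal vector coloring of $G(a)$. Then

$$0\le\operatorname{tr}\big(M(a)_{TT}X\big)\le\Big(p-1-\frac p{\chi-1}\Big)\sum_{i\in T}d_i(a).$$

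Hence $\chi\ge r_p$. If $a$ is strictly stable, the first inequality is strict and $\chi>r_p$.

Conversely, suppose that $\chi=\chi_v(G(\beta))\ge r_p$. Take $W$ from Lemma 3, and let $T$ be the set of nodes of positive degree in $W$. Keep the links with $w_{ij}>0$ and give them strengths $w_{ij}$. Let $a=\operatorname{sign}(\beta)$ on $T$ and $a=0$ elsewhere. With $\mu=(r_p-1)/(\chi-1)\le1$,

$$\frac{M(a)}{p-1}=D+(r_p-1)W=(1-\mu)D+\mu\big(D+(\chi-1)W\big)\succeq(1-\mu)D.\tag{6}$$

So $a$ is stable. If $\chi>r_p$, it is strictly stable, and it remains so when the deleted links are restored with small strengths.

c) A network of type $\Gamma$ has $\chi\le\chi_v(\Gamma)$, so necessity follows from b).

Suppose that $\chi_v(\Gamma)>r_p$. As in (6), there are edge weights $W$ on a vertex set $T$ of $\Gamma$ with $D+(r_p-1)W\succ0$. After rational approximation and scaling, we may assume that the $w_{ij}$ are integers and that $d_i>2(r_p-1)|T|$ for all $i\in T$.

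Choose a prime $q\ge\max w_{ij}$, and take the node set $T\times\mathbb F_q^2$. For each pair $ij$, choose $w_{ij}$ distinct lines through the origin of $\mathbb F_q^2$. Join $(i,x)$ and $(j,x')$ by a link in $E_d$ when $x-x'$ is a nonzero point on one of these lines. This network has type $\Gamma$.

The additive characters $\psi$ of $\mathbb F_q^2$ split $M(\mathbf 1)/(p-1)$ into blocks $(q-1)D+(r_p-1)W_\psi$. For the trivial character, $W_\psi=(q-1)W$. A nontrivial character is trivial on exactly one line, so each entry of $W_\psi$ is $q-w_{ij}$ or $-w_{ij}$. In that case $\|W_\psi\|\le q|T|\le2(q-1)|T|$.

All blocks are therefore positive definite, and $\mathbf 1$ is strictly stable. Any connected component has the required properties. ∎

### Proof of Theorem 3

Constants $C,C'>0$ may change from line to line and do not depend on $k$.

When coordinate $i$ is updated, write $\tilde\beta_j=\beta_j^{k+1}$ for $j<i$ and $\tilde\beta_j=\beta_j^k$ for $j>i$. Put $\theta=H/(\rho+H)$. Since $y^k=Hz^k$, Algorithm 1 reads

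$$\begin{aligned}
\nu_i^k&=b_i-\sum_{j\ne i}Q_{ij}\tilde\beta_j+(\rho-H)z_i^k,\\
\beta_i^{k+1}&=\frac{\nu_i^k}{Q_{ii}+\rho+2\lambda_k\sum_{j\in N_i^k}c_{ij}\tilde\beta_j^2},\\
z^{k+1}&=\theta z^k+(1-\theta)\beta^{k+1}.
\end{aligned}\tag{7}$$

Here $N_i^k$ is the set of nodes $j$ for which $\tilde\beta_j$ conflicts with a value of $\beta_i$ having the sign of $\nu_i^k$. In particular,

$$\lambda_k|\beta_i^{k+1}|\,\tilde\beta_j^2\le C|\nu_i^k|\qquad(j\in N_i^k).\tag{8}$$

**a)** Define

$$\mathcal L_k(\beta,z)=L_{\rho,\lambda_k}(\beta,z,Hz)=\varphi(\beta)+\lambda_kP(\beta)+\tfrac{\rho-H}2\|\beta-z\|^2.\tag{9}$$

Let $\Delta^k=\beta^{k+1}-\beta^k$ and $E_k=\mathcal L_k(\beta^k,z^k)-\min_{\mathbb R^n}\varphi+1$. The function $\mathcal L_k$ is $\rho$-strongly convex in each $\beta_i$, and the $z$-update multiplies $\beta^{k+1}-z^k$ by $\theta$. Hence

$$\mathcal L_k(\beta^{k+1},z^{k+1})\le\mathcal L_k(\beta^k,z^k)-\tfrac\rho2\|\Delta^k\|^2.$$

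Since $\varphi$ is strongly convex, $\beta^k$, $z^k$, $\beta^{k+1}$ and $\nu^k$ all have norm at most $C\sqrt{E_k}$.

Raising $\lambda_k$ adds $\delta P(\beta^{k+1})$, which we now bound. Let $i<j$ conflict at $\beta^{k+1}$, and put $x=|\beta_i^{k+1}|$ and $x'=|\beta_j^{k+1}|$. Applying (8) to node $j$ gives $\lambda_kx^2x'\le C\sqrt{E_k}$. There are two cases.

- If $x'<2|\Delta_j^k|$, then $(xx')^2\le C\sqrt{E_k}\,\|\Delta^k\|/\lambda_k$.
- Otherwise $\beta_j^k$ has the sign of $\beta_j^{k+1}$ and size at least $x'/2$. Applying (8) to node $i$ gives $\lambda_kx(x')^2\le C\sqrt{E_k}$. Multiplying the two bounds yields $(xx')^2\le CE_k^{2/3}\lambda_k^{-4/3}$.

By Young's inequality and $E_k\ge1$, we get $\delta P(\beta^{k+1})\le\frac\rho4\|\Delta^k\|^2+CE_k\lambda_k^{-4/3}$. Therefore

$$E_{k+1}\le(1+C\lambda_k^{-4/3})E_k-\tfrac\rho4\|\Delta^k\|^2.$$

Since $\sum\lambda_k^{-4/3}<\infty$, the sequence $E_k$ is bounded and $\sum\|\Delta^k\|^2<\infty$. Thus the iterates are bounded and $P(\beta^k)\to0$. The identity $\beta^{k+1}-z^{k+1}=\theta(\beta^k-z^k)+\theta\Delta^k$ gives $\beta^k-z^k\to0$.

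For $k\ge1$, every value $\tilde\beta_j$ used to compute $\beta_i^{k+1}$ was itself computed using $\beta_i^k$. If $\beta_i^k\beta_i^{k+1}>0$ and $j\in N_i^k$, then (8) for that earlier update gives $|\tilde\beta_j|\le C/(\lambda_k(\beta_i^k)^2)$. Hence

$$\lambda_k\sum_{j\in N_i^k}c_{ij}\tilde\beta_j^2\le\frac C{\lambda_k(\beta_i^k)^4}\qquad\text{whenever }\beta_i^k\beta_i^{k+1}>0.\tag{10}$$

Let $\beta^*$ be a limit point with support $S$. For $i\in S$, passing to the limit in (7) and (10) gives $\partial_i\varphi(\beta^*)=0$. So $\beta^*$ is the unique minimizer $\beta^S$ of $\varphi$ on $\mathbb R^S$. There are finitely many such points, and $\Delta^k\to0$. Hence the whole sequence converges.

**b)** Put $g^S=\nabla\varphi(\beta^S)$. For $i\notin S$, the quantity $g_i^S+b_i$ is a linear function of $b_S$ alone. By the theorems of Sard and Fubini, almost every $b$ has the following two properties for all $S$:

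- $g_i^S\ne0$ for every $i\notin S$.
- For every nonempty $U$ disjoint from $S$, the vector $-g_U^S$ is a regular value of $\nabla_UP$ on each open orthant of $\mathbb R^U$.

Fix such a $b$, and consider a run whose limit $\beta^S$, with support $S$, is not a Nash point. Write $g=g^S$.

For $i\notin S$ we have $\nu_i^k\to-g_i\ne0$. All signs are therefore eventually constant, and $N_i^k$ is the neighborhood of $i$ in a fixed conflict graph. Let $B$ be the set of nodes adjacent to $S$ in this graph, and let $U$ be the complement of $S\cup B$. By Lemma 1, $U\ne\emptyset$.

*Step 1: the scale of $U$.* Let $i\in U$. By (7) and (10), for large $k$,

$$|\beta_i^{k+1}|\ge C'\min\{1,\lambda_k(\beta_i^k)^4\}.$$

Since $\beta_i^k\to0$, the minimum is eventually its second entry. If $C'\lambda_k|\beta_i^k|^3\ge1$ at such a $k$, then $|\beta_i^{k+1}|\ge|\beta_i^k|$, and the same condition holds at $k+1$. This contradicts $\beta_i^k\to0$. Hence $\beta_U^k=O(\varepsilon_k)$, where $\varepsilon_k=\lambda_k^{-1/3}$.

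Introduce coordinates $\alpha$ by $\beta_S=\alpha_S$, $\beta_U=\varepsilon\alpha_U$ and $\beta_B=\varepsilon^3\alpha_B$, with $\varepsilon=\varepsilon_k$. With all sums restricted to neighbors of $i$, the sweep (7) becomes

$$\alpha_i^+=\begin{cases}
\nu_i\big/\big(Q_{ii}+\rho+2\varepsilon^3\sum_{j\in B}c_{ij}\tilde\alpha_j^2\big),&i\in S,\\[2pt]
\nu_i\big/\big(\varepsilon(Q_{ii}+\rho)+2\sum_{j\in U}c_{ij}\tilde\alpha_j^2+2\varepsilon^4\sum_{j\in B}c_{ij}\tilde\alpha_j^2\big),&i\in U,\\[2pt]
\nu_i\big/\big(\varepsilon^3(Q_{ii}+\rho)+2\sum_jc_{ij}\tilde\beta_j^2\big),&i\in B.
\end{cases}\tag{11}$$

To obtain $\alpha^{k+1}$, multiply the entries of $\alpha^+$ by the appropriate powers of $\varepsilon_k/\varepsilon_{k+1}$, which tends to 1.

The third line shows that $\alpha_B^k$ converges. Since $\alpha_U^k$ is bounded, the second line shows that every node of $U$ has a neighbor in $U$. It also shows that the entries of $\alpha_U^k$ stay away from zero. Thus $\alpha_U^k$ eventually lies in a compact subset $\mathcal K$ of an open orthant of $\mathbb R^U$.

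*Step 2: the rescaled iterates converge.* On this orthant, let $\Phi(\alpha)=g_U^\top\alpha+P(\alpha)$, and let $R$ be one sweep of exact coordinate minimization of $\Phi$. By (11), $\alpha_U^{k+1}=R(\alpha_U^k)+o(1)$. The map $R$ is continuous, fixes the critical points of $\Phi$, and strictly decreases $\Phi$ elsewhere. By the choice of $b$, all critical points are nondegenerate, so $\mathcal K$ contains finitely many.

Take any $v>\liminf\Phi(\alpha_U^k)$ that is not the value of one of them. Compactness gives

$$\max\{\Phi(R(\alpha)):\alpha\in\mathcal K,\ \Phi(\alpha)\le v\}<v.$$

So once $\Phi(\alpha_U^k)\le v$ holds at a large $k$, it holds forever. Hence $\Phi(\alpha_U^k)$ converges.

Every limit point $\alpha$ then satisfies $\Phi(R(\alpha))=\Phi(\alpha)$, so it is critical and fixed by $R$. It follows that $\alpha_U^{k+1}-\alpha_U^k\to0$, and that $\alpha_U^k$ converges to a single critical point $a$.

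*Step 3: the limit is unstable.* The matrix $\nabla_U^2P(a)$ is nonsingular and has a positive diagonal. It is not positive definite, since there is no strictly stable conflict. The Jacobian $DR(a)$ is its coordinate sweep matrix, so by Lemma 5 it has spectral radius greater than 1.

The map defined by (11) and the $z$-update is smooth in $(\alpha,z,\varepsilon)$ near the limit, including at $\varepsilon=0$. At $\varepsilon=0$, the new $(\alpha_S,z)$ and the new $\alpha_B$ depend only on $(\alpha_S,z)$. The new $\alpha_U$ depends only on $(\alpha_S,z,\alpha_U)$. The limiting Jacobian is therefore block triangular, with $DR(a)$ as a diagonal block.

The old value of $\beta_1$ is never used in (7). We may thus take $(\beta_2,\dots,\beta_n,z)\in\mathbb R^{2n-1}$ as the state, without changing the nonzero eigenvalues. By Lemma 6, the state at some time $K$ lies in a null set determined by $K$, $S$, the signs and $a$. For fixed $b$, there are only countably many such choices.

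*Step 4: returning to the initial point.* It remains to show that, for almost every $b$, the preimage of a null set under each iteration is null.

Fix $k$ and any choice of the sets $N_i^k$. Then (7) is a rational map of the state with no real poles, and its Jacobian determinant is rational in $b$ and the state. At $b=0$ and the zero state, the Jacobian is the linear map obtained from (7) by setting $\lambda_k=0$.

This linear map is injective. A zero output state means that $\beta^+=(t,0,\dots,0)$ and $z=-(\rho/H)\beta^+$. The equation for coordinate $n$ gives $Q_{n1}t=0$, so $t=0$ and $z=0$. The other equations become $\sum_{j>i}Q_{ij}\beta_j=0$ for $i<n$. Since $Q_{i,i+1}\ne0$, they force $\beta_n=\dots=\beta_2=0$.

The determinant is therefore not identically zero. For almost every $b$, each of these countably many rational maps is a local diffeomorphism outside a null set, and so it pulls null sets back to null sets. At every state, the true iteration agrees with one of these maps. Hence the initial points whose limit is not a Nash point form a null set. ∎

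### Proof of Theorem 4

We construct a path of local minimizers from the unconstrained solution to the origin, and show that the algorithm follows it.

*Step 1: the path.* By Lemma 4, take a strictly stable conflict $a$ with full support. Write $j\sim i$ for adjacency in $G(a)$, and put $\kappa_i=\sum_{j\sim i}c_{ij}a_j^2$. Scale $a$ so that every $\kappa_i>H$. The reference data are

$$\bar Q=\operatorname{diag}(\kappa_i)-HI\succ0,\qquad\bar b_i=\kappa_ia_i.$$

By (7), multiplying $(b,\beta^0,z^0)$ by $\tau>0$ has the same effect as replacing $\lambda_k$ by $\tau^2\lambda_k$ and then multiplying all iterates by $\tau$. It therefore suffices to treat the schedule $\tau^2\lambda_k$, for one small $\tau$ and all $(Q,b,\beta^0,z^0)$ near $(\bar Q,\bar b,0,0)$.

Let $t_k\in(0,1]$ solve $t+2\tau^2\lambda_kt^3=1$. For $\tau>0$ we have $t_k=\Theta(k^{-1/3})$. The solution of $t+2st^3=1$ satisfies $-2\le d\log t/ds<0$, so

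$$1\le t_k/t_{k+1}\le e^{2\tau^2\delta}\qquad\text{for all }k.\tag{12}$$

Put $\alpha^k=\beta^k/t_k$ and $u^k=(\alpha^k,z^k)$. As long as $\alpha$ and $\nu$ have the signs of $a$, an iteration applies the map $\Psi_t$ given by

$$\alpha_i^+=\frac{b_i-t\sum_{j\ne i}Q_{ij}\tilde\alpha_j+(\rho-H)z_i}{t(Q_{ii}+\rho)+(1-t)\sum_{j\sim i}c_{ij}\tilde\alpha_j^2},\qquad z^+=\theta z+(1-\theta)t\alpha^+,$$

with $t=t_k$, and then multiplies $\alpha^+$ by $t_k/t_{k+1}$.

For the reference data, $u(t)=(a,ta)$ is a fixed point of $\Psi_t$ for every $t\in[0,1]$. Indeed, the denominator there is $\kappa_i+t(\rho-H)>0$, and the numerator is $a_i$ times this number. Near this compact path, the sign condition holds and $\Psi_t(u)$ is smooth in $(u,t,Q,b)$.

*Step 2: stability along the path.* We claim that $J(t)=D\Psi_t(u(t))$ has spectral radius less than 1 for every $t\in[0,1]$.

At $t=0$, the matrix is block triangular. Its diagonal blocks are $\theta I$ and the coordinate sweep matrix of $\nabla^2P(a)\succ0$, so Lemma 5 applies.

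For $t>0$, let

$$A=\operatorname{diag}(\kappa_i)+\frac{1-t}{2t^3}\nabla^2P(ta)\succ0.$$

By (9), $J(t)$ is similar to the following linear map. It performs one coordinate sweep in $\beta$ on the positive definite form $\frac12\beta^\top A\beta+\frac{\rho-H}2\|\beta-z\|^2$, and then the $z$-update. Neither step increases the form. If neither decreases it, then $\beta=z$ and $A\beta=0$, so $\beta=z=0$. The map is thus a contraction in the norm defined by the form, which proves the claim.

*Step 3: following the path.* For each $t$, some power of $J(t)$ has norm below $1/8$, and the same power works for nearby $t$. Take a finite cover of $[0,1]$ and a common multiple $l$ of the exponents. Then $\|J(t)^l\|<1/8$ on $[0,1]$.

Choose $\sigma>0$ so small that, for all $t$, the map $\Psi_t^l$ sends the ball of radius $\sigma$ around $u(t)$ into the ball of radius $\sigma/4$. We also require the intermediate iterates to stay in a small neighborhood of the path, on whose closure the sign condition holds.

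By (12) and uniform continuity, for all small $\tau$, all $(Q,b)$ near $(\bar Q,\bar b)$, and every $k$,

$$\|u^k-u(t_k)\|\le\sigma\quad\Longrightarrow\quad\|u^{k+l}-u(t_{k+l})\|\le\sigma,\tag{13}$$

and the intermediate values of $\alpha$ remain close to $a$.

*Step 4: reaching the path.* For $\tau=0$ and the reference data, the iteration is affine, with linear part $J(1)$ and fixed point $u(1)$. Started at zero, it comes within $\sigma/2$ of $u(1)$ at some time $K$.

The updates (7) are continuous in the state, the data and $\tau$. So $\|u^K-u(t_K)\|\le\sigma$ for all small $\tau$ and all $(Q,b,\beta^0,z^0)$ near $(\bar Q,\bar b,0,0)$.

Fix such a $\tau>0$. By (13), every $|\alpha_i^k|$ with $k\ge K$ lies between two positive constants. Hence $|\beta_i^k|=t_k|\alpha_i^k|=\Theta(k^{-1/3})$. The limit $0$ is not a Nash point, because $\partial_i\varphi(0)=-b_i\ne0$ and the coordinate axes are feasible. ∎
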